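# The Limits of Constant Aggregation Weights for Federated Optimization with Buffered Client Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When clients have fixed computation times, Fraboni et al. (2022) remove the bias of asynchronous federated learning by giving each client a constant aggregation weight. They obtain these weights in closed form for synchronous FedAvg, asynchronous FedAvg and FedFix, and propose the same treatment for FedBuff, where the server waits for $m$ of the $M$ clients. We show that this extension is impossible in general. The best constant weights leave a worst-case error of order $(m/M)^2$, with matching upper and lower bounds. We then prove that the FedBuff schedule can simulate any computation. For integer computation times, unbiased weights exist, but approximating them within any constant factor is PSPACE-hard, even for a fixed number of clients. For times in $\mathbb Z[\sqrt2]$, no terminating algorithm approximates them. Finally, we construct a single set of computation times for which participation frequencies do not exist, and for which no constant weights and learning rates make FedBuff converge on a quadratic problem.

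## 1 Introduction

In federated learning (FL), a server trains a model from updates that clients compute on their own data (McMahan et al., 2017). A server that does not wait for every client hears more often from the fast ones. With heterogeneous data, it then minimizes the wrong objective unless it corrects for this imbalance.

Fraboni et al. (2022) give a general correction. If participation is regular over a window of rounds, it suffices to give each client a constant weight inversely proportional to its participation frequency. For clients with fixed computation times $\tau_i$, the weight is proportional to $\tau_i$ for asynchronous FedAvg, and to $\lceil\tau_i/\Delta t\rceil$ for FedFix. Mahran et al. (2026) have since shown that weights proportional to $\tau_i$ give asynchronous SGD the optimal leading term in time complexity, when the times divide one another.

Section 4.5 of Fraboni et al. (2022) lists FedBuff (Nguyen et al., 2022) as a further application, without deriving its weights. In their description, the server collects $m$ updates and returns the new model to those $m$ clients. This is also the $K$-async SGD analyzed by Dutta et al. (2018), and the basic mechanism of semi-asynchronous FL, where Ma et al. (2021) set learning rates from participation frequencies. The cases $m=1$ and $m=M$ both have closed-form weights, so one would expect a formula in between. With random computation times, related asynchronous schemes do admit explicit formulas through Jackson networks (Leconte et al., 2024; Alahyane et al., 2025).

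We show that no such formula exists for FedBuff, and that the weights themselves need not exist. The usual examples of objective inconsistency (Wang et al., 2020; Mahran et al., 2026) concern one wrong choice of weights and are cured by reweighting. Our lower bounds hold for all constant weights, even weights chosen with knowledge of the hardware, the losses and the horizon. The clients are deterministic and always available, and no adversary controls the schedule.

The closest results we know come from queueing theory and verification. Gamarnik (2002) and Gamarnik and Katz (2009) use counter machines to prove that stability is undecidable for queueing systems with priority policies and unbounded queues. FedBuff has a single first-in-first-out buffer and a fixed finite population, so we store the counters in the clients' relative phases instead. We borrow two ideas: simulating machines by piecewise affine maps (Koiran et al., 1994), and using an irrational constant to store a counter in a bounded clock (Miller, 2000). Our contribution is to realize such maps with FedBuff, using only the computation times of clients that all start together.

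Section 2 defines the model. Section 3 gives the tight error floor and states the simulation theorem. Section 4 applies this theorem to the computation and the existence of the weights. The two longer proofs are in the appendices.

## 2 Background

We recall the optimization problem in Section 2.1 and the buffered scheme in Section 2.2. Section 2.3 states the condition that the weights should satisfy.

### 2.1 Federated Optimization Problem

The $M$ clients have equal importance. The server minimizes $\mathcal L=\frac1M\sum_{i=1}^M\mathcal L_i$, whose optimum is $\theta^*$. Like Fraboni et al. (2022), we average the error along the run. We take this average over the global models:

$$\mathcal E_N=\frac1N\sum_{n=0}^{N-1}\left[\mathcal L(\theta^n)-\mathcal L(\theta^*)\right].$$

### 2.2 Buffered Aggregation Scheme

A *profile* consists of a buffer size $m\le M$ and times $\tau_1,\dots,\tau_M>0$. Every client receives $\theta^0$ at time $0$. Client $i$ *arrives* $\tau_i$ time units after receiving a model, and then *waits*. As soon as $m$ clients are waiting, a round takes place and these clients are *released* with the new model. Simultaneous arrivals are processed one at a time, by increasing index.

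Equivalently, let $T_i^n$ be the remaining time of client $i$ when $\theta^n$ is created, with $T_i^0=\tau_i$. The set $S_n$ of participants consists of the $m$ clients with smallest $T_i^n$, ties being broken by index, and

$$T_i^{n+1}=\begin{cases}\tau_i& i\in S_n,\\ T_i^n-\max_{j\in S_n}T_j^n& i\notin S_n.\end{cases}\tag{1}$$

We call $(S_n)_{n\ge0}$ the *schedule*. It depends only on the profile.

Let $\theta^{\rho_i(n)}$ be the model held by client $i$ at round $n$. Let $\Delta_i(\rho_i(n))$ be the displacement produced from it by $K$ exact gradient steps of size $\eta_l$. The server sets

$$\theta^{n+1}=\theta^n+\eta_g\sum_{i\in S_n}d_i\,\Delta_i(\rho_i(n)).\tag{2}$$

A *tuning* is a choice of $K,\eta_l,\eta_g,d_1,\dots,d_M$. It is constant during the run, but may depend on the profile, the losses and $N$.

### 2.3 Participation Frequencies and Balanced Weights

Let $N_i(n)$ count the participations of client $i$ in the first $n$ rounds. Its *frequency* is $\nu_i=\lim_n N_i(n)/n$, when this limit exists. Positive weights are *$\kappa$-balanced* if

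$$\max_i d_i\nu_i\le\kappa\,\min_i d_i\nu_i .$$

For clients of equal importance, the sufficient condition of Fraboni et al. (2022, Section 3.4) asks for $1$-balanced weights.

## 3 Limits of Constant Aggregation Weights

Section 3.1 turns a change in participation into a lower bound on the error. Section 3.2 uses it to determine the error floor. Section 3.3 shows how complex the changes in participation can be.

### 3.1 The Cost of a Change in Participation

Let $e_0,\dots,e_M$ be the canonical basis of $\mathbb R^{M+1}$. Our lower bounds use the problem

$$\mathcal L_i(\theta)=\tfrac12\|\theta-e_i\|^2,\qquad \theta^*=\frac1M\sum_{i=1}^Me_i,\qquad \theta^0=\theta^*+e_0.\tag{3}$$

A *frame* is a nonempty block of consecutive rounds.

**Lemma 1.** *Suppose that the first $N-1$ rounds contain two stretches of $J\ge1$ consecutive frames. In each of these frames, every client participates at least once and client $b$ participates exactly once. Client $a$ participates $r$ times per frame in one stretch and $r'>r$ times per frame in the other. Then, on problem (3) and for every tuning, $Z=\sum_{n<N}\|\theta^n-\theta^*\|$ satisfies*

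$$M+mZ\ge\frac{(r'-r)J}{32\,r'},\qquad\text{and}\qquad \mathcal E_N\ge\frac{Z^2}{2N^2}.$$

*Proof.* The second claim is Jensen's inequality. For the first, we may assume $Z<J/4$. Set $z^n=\theta^n-\theta^*$, $\gamma_i=\eta_gd_i(1-(1-\eta_l)^K)$ and $\bar\gamma=\max_i|\gamma_i|$. Summing equation (2) gives

$$z^n=e_0+\sum_i\gamma_iN_i(n)(e_i-\theta^*)-w^n,\qquad w^n=\sum_{k<n}\sum_{i\in S_k}\gamma_iz^{\rho_i(k)}.\tag{4}$$

The initial model is sent to $M$ clients and every other model to $m$ clients. Hence, for $n,n'<N$, both $\|w^n\|$ and $\|w^n-w^{n'}\|$ are at most $V=\bar\gamma(M+mZ)$. Since $Z<N/4$, some $n<N$ has $\|z^n\|\le1/2$. The coordinate of (4) along $e_0$ then gives $V\ge1/2$. In particular $\bar\gamma>0$.

Number the frame boundaries of a stretch from $0$ to $J$. More than $J/4$ of them lie in $[0,J/4]$, so $\|z\|\le1$ at one of them. The same holds in $[3J/4,J]$. At least $J/2$ frames separate these two boundaries. Let $n_i\ge1$ be the mean number of participations of client $i$ in these frames.

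We subtract the two instances of (4) and take the inner product with $e_i-e_b$, which is orthogonal to $\theta^*$. This gives

$$|\gamma_in_i-\gamma_b|\le\frac{\sqrt2\,(2+V)}{J/2}\le\frac{16V}{J}=:\epsilon .$$

Therefore $\bar\gamma\le|\gamma_b|+\epsilon$. For $i=a$, the two stretches give $|\gamma_ar-\gamma_b|\le\epsilon$ and $|\gamma_ar'-\gamma_b|\le\epsilon$, so $(r'-r)|\gamma_b|\le(r+r')\epsilon$. Thus $\bar\gamma\le2r'\epsilon/(r'-r)$, and dividing by $\bar\gamma$ proves the claim. ∎

The next example shows that such a change occurs already with four clients and $m=2$.

**Example 1.** Let $m=2$ and let $M\ge4$ be even. Client $1$ has time $1$, clients $2,\dots,M-2$ have time $5$, and the last two clients have time $5+1/(J+1)$. Frame $k$ consists of the rounds in the time interval $[5k,5k+5)$.

At time $5k$, client $1$ is waiting and clients $2,\dots,M-2$ arrive. Together they fill $(M-2)/2$ rounds, and client $1$ returns at time $5k+1$.

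- If $1\le k\le J$, the last two clients arrive at time $5k+k/(J+1)<5k+1$ and form a round together.
- If $J<k\le2J$, client $M-1$ forms a round with client $1$ at time $5k+k/(J+1)$. Client $M$ forms a round with client $1$ one time unit later. Client $1$ is waiting again before time $5k+4$.

Client $1$ thus participates once per frame during $J$ frames, then three times per frame during $J$ frames. Every other client participates once per frame. These frames contain $J(M+1)$ rounds in total.

### 3.2 A Tight Error Floor

**Theorem 1.**

*(a) Let every $\mathcal L_i$ be $L$-smooth and $\mu$-strongly convex, with $\|\nabla\mathcal L_i(\theta^*)\|\le\zeta$, and let all times lie in $[1,\bar\tau]$. With $K=1$ and $\eta_g\eta_ld_i=\tau_i/\sqrt N$, we have as $N\to\infty$*

$$\mathcal E_N\le\frac L2\left(\frac{(m-1)\,\zeta}{(M-m+1)\,\mu}\right)^2+\mathcal O(N^{-1/2}),$$

*where $\mathcal O$ depends only on $M,\bar\tau,L,\mu,\zeta$ and $\|\theta^0-\theta^*\|$.*

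*(b) Let $m$ be even and let $M\ge2m$ be a multiple of $m$. There is a quadratic problem with $L=\mu=\zeta=\|\theta^0-\theta^*\|=1$ such that, for every large $N$, some rational times in $[1,6]$ give*

$$\mathcal E_N\ge10^{-6}\,(m/M)^2\qquad\text{for every tuning.}$$

The proof is in Appendix A. In the setting of (b), part (a) gives $\mathcal E_N\le2(m/M)^2$ for large $N$, so the two bounds match.

**Origin of the floor.** The weights $d_i\propto\tau_i$ account for the time clients spend computing, but not for the time they spend waiting. Up to $m-1$ clients wait at any moment, and the floor vanishes for $m=1$. By part (b), no other constant weights improve its order.

**Dependence on the horizon.** The times in (b) depend on $N$. One could still hope to compute, for each fixed profile, weights that are correct in the long run. The rest of the paper rules this out.

### 3.3 Expressing Computations as FedBuff Schedules

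A *program* consists of:

- an integer $Y\ge1$;
- a list of $H-1$ *tests*, with repetitions allowed, each of the form $y_i\le c$ or $y_i<c$ with $i\in\{1,2,3\}$ and $|c|\le Y$;
- vectors $v(0),\dots,v(H-1)\in[-Y,Y]^3$ with $v(H-1)=0$, and an initial point $y^1$.

The *score* $\sigma(y)$ of a point $y\in\mathbb R^3$ is the number of tests it passes. We require the orbit

$$y^{k+1}=y^k+v(\sigma(y^k)),\qquad k\ge1,$$

to lie in $[-Y,Y]^3$. A point passing all tests is *accepting*, and it is a fixed point. The program *accepts* if its orbit reaches such a point.

**Theorem 2.** *For every program and every integer $R\ge2$, there is a profile whose schedule splits into consecutive frames $0,1,2,\dots$ with the following properties.*

*(a) Every client participates in every frame, and some client $b$ participates exactly once per frame.*

*(b) For each test on $y_3$, some client participates $54$ times in frame $k\ge1$ if $y^k$ passes the test, and $53$ times otherwise.*

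*(c) A designated client $a$ detects acceptance. If the program does not accept, every frame has $63$ rounds and $a$ participates in $62$ of them. If it accepts, $a$ participates $62+R$ times in all but finitely many frames.*

*(d) If the orbit is eventually constant, the schedule is eventually periodic.*

*(e) The sizes $M=\mathcal O(RH)$ and $m$ depend only on $R$ and on the number of tests on each coordinate. Each time is an integer, possibly plus one of the numbers $-c$, $v_i(s)$ or $y_i^1$. These integers and the indices $a,b$ are computable in time polynomial in $R$, $H$ and $\log Y$.*

Appendix B gives the construction and the proof. It combines four mechanisms.

**Memory.** The point $y^k$ is stored in the relative phases of slow clients.

**Tests.** A test is a race between one client and the closing of a round. Each race won adds one arrival, so the score appears as a surplus of clients in the buffer.

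**Updates.** This surplus decides which member of a group with staggered times closes a later round. The choice shifts the phases by $v(\sigma(y^k))$.

**Amplification.** Acceptance shortens the frames slightly. A large group that used to fit in one round then splits over $R$ rounds.

## 4 Applications

Section 4.1 encodes counter machines as programs. We deduce the hardness of computing the weights in Section 4.2, and their possible non-existence in Section 4.3.

### 4.1 Encoding Counter Machines

A three-counter machine has states $0,\dots,Q-1$ and counters $c_1,c_2,c_3\in\mathbb N$. Each state carries one of three instructions:

- increment a counter and move to a given state;
- move to a given state if a counter is zero, and otherwise decrement it and move to another;
- stop, leaving the configuration unchanged forever.

We always make $0$ a stopping state.

We use the following classical fact (Minsky, 1967; Fischer et al., 1968). Every one-tape Turing machine is simulated by a three-counter machine that stores the two halves of the tape as integers in a fixed base. If the Turing machine uses $s$ cells, the counters stay below $2^{\mathcal O(s)}$.

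Fix $\alpha\in(0,1/2)$ and write $\{\cdot\}$ for the fractional part. We encode state $q$ and the counters as

$$y=\big(\{c_1\alpha\},\ \{c_2\alpha\},\ q+\{c_3\alpha\}\big)\in[0,1)^2\times[0,Q).$$

On this box, a step executes the instruction of state $\lfloor y_3\rfloor$. It uses $\{y_i\}=0$ as the zero test, and adds $\pm\alpha$ modulo $1$ to $\{y_i\}$ to change a counter. This reproduces the run whenever $\{c\alpha\}\ne0$ for every positive counter value $c$ reached. That condition always holds for $\alpha=\sqrt2-1$. It holds for $\alpha=1/D$ if the counters stay below the integer $D$.

To obtain a program, set $Y=Q$ and use these tests:

- $y_1\le0$, $y_1<\alpha$ and $y_1<1-\alpha$, once each;
- the same tests on $y_2$, four times each;
- $y_3\le q$, $y_3<q+\alpha$, $y_3<q+1-\alpha$ and $y_3<q+1$ for $0\le q<Q$, sixteen times each.

The multiplicities let us read from the score how many tests are passed on each coordinate. Tests on one coordinate are nested half-lines, so the score determines every outcome. The outcomes determine the state, the zero tests, and whether adding $\pm\alpha$ wraps around. The displacement of a step is therefore a function $v$ of the score. We set $v=0$ on scores that do not occur in the box.

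The only accepting point of the box is $y=0$. The program thus accepts exactly when the machine stops in state $0$ with empty counters. For a fixed machine and a fixed $R$, the sizes $M$ and $m$ in Theorem 2 depend neither on $\alpha$ nor on the initial configuration.

### 4.2 Computing the Aggregation Weights

**Theorem 3.** *For integer times written in binary, the schedule is eventually periodic and $1$-balanced weights are computable in polynomial space. On the other hand, for every $\kappa\ge1$ there are fixed sizes $m\le M=\mathcal O(\kappa^2)$ for which the following hold.*

*(a) Computing $\kappa$-balanced weights from integer times is PSPACE-hard.*

*(b) No algorithm terminates on all profiles with times in $\mathbb Z[\sqrt2]$ and returns rational $\kappa$-balanced weights whenever the schedule is eventually periodic.*

*Proof.* For integer times, equation (1) iterates a map on the finite set $\{0,\dots,\max_i\tau_i\}^M$. Using polynomial space, we run it for $(1+\max_i\tau_i)^M$ rounds to reach its cycle, then count participations along the cycle. Every client appears in the cycle, since time advances along it and remaining times are nonnegative. Hence $\nu_i>0$, and $d_i=1/\nu_i$ is $1$-balanced.

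For the lower bounds, take two Turing machines. The first decides a PSPACE-complete language in polynomial space, and the second is universal. We simulate both with one counter machine, whose initial state selects between them. On acceptance it empties its counters and stops in state $0$. On rejection it stops in state $1$.

Apply Theorem 2 with $R=\lceil62\kappa^2\rceil$. Whenever the machine stops, the schedule is eventually periodic. The ratio $\nu_a/\nu_b$ equals $62$ on rejection and $62+R$ on acceptance. All $\kappa$-balanced weights therefore satisfy

$$\frac{d_b}{d_a}\le62\kappa\ \text{ on rejection},\qquad \frac{d_b}{d_a}\ge\frac{62+R}{\kappa}>62\kappa\ \text{ on acceptance}.$$

Comparing $d_b/d_a$ with a fixed rational number between these two bounds reveals the outcome.

For (a), run the first machine on an input $w$. Take $\alpha=1/D$, with $D=2^{\mathrm{poly}(|w|)}$ larger than all counter values. Multiplying all times by $D$ preserves the schedule and gives integers computable in polynomial time.

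For (b), run the universal machine with $\alpha=\sqrt2-1$. The times are computable elements of $\mathbb Z[\sqrt2]$. The supposed algorithm would give a decidable set containing every accepted input and no rejected input. No such set exists: a machine could apply the decision procedure to its own computation and return the opposite answer. ∎

The closed forms for asynchronous FedAvg and FedFix take a few arithmetic operations per client. By (a), FedBuff has no formula that can be evaluated in polynomial time unless $\mathrm P=\mathrm{PSPACE}$, even if the formula may be wrong by a constant factor. Part (b) needs no complexity assumption.

### 4.3 A Profile without Valid Weights

**Theorem 4.** *There are a profile with times in $\mathbb Z[\sqrt2]$ and a constant $c>0$ with the following properties. Every client participates at least once in any $126$ consecutive rounds, but some client has no participation frequency. On problem (3),*

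$$\mathcal E_N\ge c\qquad\text{for every large }N\text{ and every tuning.}$$

*Proof.* Consider the machine that starts with counters $(1,0,0)$ and alternates between two loops forever.

- In states $1,2,3$: while $c_1>0$, decrement $c_1$ and increment $c_2$ twice.
- In states $4,5,6$: while $c_2>0$, decrement $c_2$ and increment $c_1$ twice.

Loop number $j\ge0$ lasts $3\cdot2^j+1$ steps. Encode this machine with $\alpha=\sqrt2-1$ and apply Theorem 2 with $R=2$. The program never accepts, so every frame has $63$ rounds and contains every client.

The client associated with the test $y_3<4$ participates $54$ times per frame during even loops and $53$ times during odd loops. The proportion of frames spent in even loops tends to $2/3$ along the ends of even loops, and to $1/3$ along the ends of odd loops. This client therefore has no frequency.

Given a large $N$, choose $j$ with $2^{j+10}\le N<2^{j+11}$. Frame $0$ and loops $0,\dots,j+1$ take $63(12\cdot2^j+j)<2^{j+10}$ rounds. Loops $j$ and $j+1$ each contain $J=2^{j+1}>N/1024$ consecutive frames. Lemma 1 with $r=53$ and $r'=54$ gives

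$$M+mZ\ge\frac{N}{1024\cdot32\cdot54}.$$

Hence $Z/N$, and with it $\mathcal E_N$, is bounded away from zero. ∎

This profile has bounded delays. However, no fixed window satisfies Assumption 6 of Fraboni et al. (2022) with positive constant weights, since that would force all frequencies to exist. Theorem 4 thus does not contradict their conditional convergence theorem. It shows that, for FedBuff, fixed computation times imply neither its hypothesis nor its conclusion.

## 5 Discussion

In the three schemes solved by Fraboni et al. (2022), every client is released at regular intervals. With a buffer, a client's release depends on the arrivals of the others. This feedback creates an error floor of order $(m/M)^2$, and it is rich enough to carry out any computation.

The obstruction disappears if clients do not wait for the aggregated model. This is the case in the staleness analysis of Nguyen et al. (2022), where arrival times do not depend on the buffer size. It also disappears if the weights adapt to observed participation intervals, an idea used by Wang and Ji (2024). Indeed, suppose each update is weighted by the time between the client's two releases, which is at most $2\bar\tau$. The proof of Theorem 1(a) then applies with every client counted as active, and gives $\mathcal E_N=\mathcal O(N^{-1/2})$.

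Our results concern the worst case. Theorems 3 and 4 use a large fixed buffer, finely chosen times, and exact ties resolved in a fixed order. We do not know whether they extend to $m=2$, where only Theorem 1 applies. We also do not know whether frequencies exist for almost every profile.

## Appendix A. Proof of Theorem 1

### A.1 Upper Bound

We use a continuous-time form of the perturbed iterate argument (Mania et al., 2017). Set

$$\gamma=N^{-1/2},\qquad \beta=\frac{(m-1)\zeta}{(M-m+1)\mu},\qquad D_0=\|\theta^0-\theta^*\|+\beta+1,\qquad G=\zeta+LD_0 .$$

Let $t^n$ be the creation time of $\theta^n$. Let $I(t)$ be the set of clients computing at time $t$, and let $\vartheta_i(t)$ be the model held by client $i$. For almost every $t$, we have $|I(t)|\ge M-m+1$. Define

$$\tilde\theta(t)=\theta^0-\gamma\int_0^t\sum_{i\in I(s)}\nabla\mathcal L_i(\vartheta_i(s))\,ds .$$

A completed job contributes to $\tilde\theta$ exactly its weighted update.

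Assume that $\theta^0,\dots,\theta^{n-1}$ lie within $D_0$ of $\theta^*$. Then all gradients used before time $t^n$ have norm at most $G$. For $k\le n$, the difference $\theta^k-\tilde\theta(t^k)$ involves at most one job per client, so its norm is at most $\gamma M\bar\tau G$. Since $\tilde\theta$ is $\gamma MG$-Lipschitz on $[0,t^n]$, we get

$$\|\vartheta_i(t)-\tilde\theta(t)\|\le2\gamma M\bar\tau G\qquad\text{for }t<t^n,\ i\in I(t).$$

The gradients at $\theta^*$ sum to zero, so $\|\sum_{i\in I(t)}\nabla\mathcal L_i(\theta^*)\|\le(m-1)\zeta$. Strong convexity and smoothness now give, for almost every $t<t^n$,

$$\frac{d}{dt}\|\tilde\theta-\theta^*\|\le-\gamma\mu(M-m+1)\big(\|\tilde\theta-\theta^*\|-\beta\big)+2\gamma^2LM^2\bar\tau G .$$

By Grönwall's inequality,

$$\|\theta^n-\theta^*\|\le e^{-\gamma\mu t^n}\|\theta^0-\theta^*\|+\beta+\mathcal O(\gamma).\tag{5}$$

For large $N$, the right side is at most $D_0$. By induction, (5) holds for all $n$.

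Each client completes at most $t$ jobs by time $t$, so $t^n\ge n/M$. The average of the square of (5) over $n<N$ is therefore at most $\beta^2+\mathcal O(\gamma+1/(\gamma N))$. Multiplying by $L/2$ proves (a). ∎

### A.2 Lower Bound

Take Example 1 and problem (3) with $M'=2M/m\ge4$ clients and $J=\lfloor(N-1)/(M'+1)\rfloor$. Replace each client by $m/2$ copies with the same time, the same loss and consecutive indices, and use buffer size $m$.

By induction on (1), copies always participate together. The iterates are those of the original system, with each weight replaced by the sum of the weights of its copies. Lemma 1 for the original system gives $M'+2Z\ge J/48$. Hence

$$\frac ZN\ge\frac1{96(M'+1)}-o(1)\ge\frac{m}{240M}-o(1),$$

and $\mathcal E_N\ge Z^2/(2N^2)\ge10^{-6}(m/M)^2$ for large $N$. ∎

## Appendix B. Proof of Theorem 2

Section B.1 defines the profile and Section B.2 states an invariant. Section B.3 follows one frame, and Section B.4 concludes. Each frame will consist of $51$ *relay rounds*, then eleven rounds named

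$$A_3,\ B_3,\ A_2,\ B_2,\ A_1,\ B_1,\ A_0,\ C_0,\ C_1,\ C_2,\ C_3,$$

and finally between $1$ and $R$ *echo rounds*.

### B.1 Construction and Additional Notation

**Time scales.** Let $\Pi=2\cdot3\cdot5\cdot7\cdot11\cdot13\cdot17$. For $0\le i\le3$, set

$$U=3YH\Pi,\qquad \ell_i=10^{4-i}U,\qquad \lambda_i=10^{i+2}R\,\ell_0,\qquad P=20\,\Pi\lambda_3,\qquad \Gamma=2\ell_3 .$$

We add a coordinate $0$ to all vectors, with $y_0^k=v_0(s)=0$, and define

$$\delta_i(s)=\begin{cases}v_i(s)-3Ys&0\le s<H,\\ y_i^1-\ell_i&H\le s\le4H.\end{cases}$$

The function $\delta_i$ is strictly decreasing on $\{0,\dots,H\}$, and $|\delta_i(s)|\le U$ for $s<H$.

**Extra tests.** We add $3H+1$ copies of the test $y_3<-Y$, which brings the total to $4H$. Every $y^k$ with $k\ge1$ fails the added tests. The auxiliary point $y^0$ defined by $y_i^0=\ell_i-\ell_0$ passes all $4H$ tests.

**Counts.** Let $g_i$ be the number of tests on $y_i$, including the added ones, with $g_0=g_4=0$. There are $g_i$ *probes* and $4H+1$ *rungs* of level $i$. Let $f_i$ be the number of probes and rungs of level at most $i$. Set

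$$F=f_3=20H+4,\qquad m_0=3F+3,\qquad m=(R+1)m_0,$$

and let $u_0=0$ and $u_i=F+1-f_{i-1}$ for $i\ge1$.

**Relays.** Each of the seven rounds $A_i$ and $B_i$ has its own *relay*, a group of clients with parameters $(p,j,\Lambda)$. The seven values of $p$ are the seven prime factors of $\Pi$. We take $(j,\Lambda)=(i,\lambda_i)$ for $A_i$, and $(j,\Lambda)=(0,\,0.7\lambda_i)$ for $B_i$.

| Clients | Number | Computation time |
|---|---|---|
| Probes of level $i$ | one per test on $y_i$, with threshold $c$ | $0.3\lambda_i-\ell_0+\ell_i-c$ |
| Rungs of level $i$ | one per $s\in\{0,\dots,4H\}$ | $\lambda_i+\delta_i(s)$ |
| Sprinters | $Rm_0$ | $\Gamma$ |
| Tail of a relay | $1$ | $(P-2\ell_j)/p$ |
| Leaders of a relay | $2F+2$ | $(P-2\ell_j)/p-(\Lambda-2\ell_j)$ |
| Residents of $A_i$ | $u_i+F+1-f_i-g_{i+1}$ | $P-2\lambda_i$ |
| Residents of $C_i$ | $m_0-4H-1$, minus the number of relays with $j=i$ | $P-2\ell_i$ |
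| Followers | $Rm_0-H+1$ | $P+\delta_3(H-1)$ |

*Table 1: The profile of Theorem 2.*

The resident counts are positive, since $f_i+g_{i+1}\le F$ and at most four relays share a value of $j$. Probes, rungs and sprinters are *short* clients, with times at most $2\lambda_3$. All others are *long* clients, with times at least $19\lambda_3$.

**Indices.** Probes of non-strict tests come before all leaders, and probes of strict tests come after them. Sprinters come before followers. The order is otherwise arbitrary.

### B.2 Invariant

Set $\phi_1=m_0-H+1$ and $\phi_2=\dots=\phi_R=m_0$. These numbers sum to the number of followers. We prove by induction that, at the start of frame $k$, there are times $x_0,\dots,x_3$ with the following properties.

- **(I1)** $x_i-x_0=\ell_0-\ell_i+y_i^k$. In particular $x_0\le x_1\le x_2\le x_3\le x_0+\ell_0$.
- **(I2)** The residents of $C_i$ and the tails with $j=i$ were last released at time $x_i$.
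- **(I3)** The residents of $A_i$ were last released in $[x_0-2\lambda_i,x_0]$, and all leaders in $[x_0-2\lambda_3,x_0]$.
- **(I4)** If $k\ge1$, the previous frame ended with $E$ echo rounds, where $1\le E\le R$, at times $x_3+\Gamma,\dots,x_3+E\Gamma$. For $t<E$, the $t$-th released $\phi_t$ followers, and the last released all other followers. Moreover $E=1$ unless $y^k$ is accepting.

For $k=0$, the common start satisfies these properties with all $x_i=0$. We now assume them for frame $k$, and shift time so that $x_0=0$.

Two observations simplify the counting.

**Sprinters.** Up to and including $C_3$, each round found below occurs more than $\Gamma$ after the preceding release. All sprinters are then waiting and take part in it. No round can occur with fewer than $m_0$ other clients. Up to $C_3$, we therefore omit the sprinters and use the threshold $m_0$.

**Clients that leave the frame.** The frame will end before time $P+\lambda_0/2$. By Table 1, the following clients do not return before that time:

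- a long client released at or after time $P-\lambda_3$;
- a probe of level $i$ released at or after time $P-\lambda_{i-1}$;
- a rung released at or after time $P-2\ell_0$.

### B.3 Useful Lemmas

**Lemma 2 (Relay rounds).** *The frame begins with $51$ rounds, each consisting of one relay and all short clients. Just before time $P-4\lambda_3$, exactly the short clients are waiting. The next arrivals of the relays and residents are as follows:*

- *the leaders of a relay arrive at time $x_j+P-\Lambda$;*
- *the residents of $A_i$ arrive in $[P-4\lambda_i,P-2\lambda_i]$;*
- *the residents of $C_i$ and the tails with $j=i$ arrive at time $x_i+P-2\ell_i$.*

*No follower arrives before time $P-U$.*

*Proof.* The claims about residents and followers follow from the invariant and Table 1. The frame starts before time $\lambda_3$, so all short clients are waiting by time $3\lambda_3$. They are too few to form a round.

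Consider the points $rP/p$, for the seven primes $p$ and $1\le r<p$. There are $\sum_p(p-1)=51$ of them. Together with $0$ and $P$, they are distinct multiples of $20\lambda_3$. We show in chronological order that the $r$-th arrivals of the relay with prime $p$ lie in $[rP/p-3\lambda_3,\ rP/p+\lambda_3]$, and produce one round at time

$$x_j+r(P-2\ell_j)/p .\tag{6}$$

The tail arrives at time (6), by (I2) or by the relay's previous round. The leaders arrive earlier, because they were released no later and have a shorter time. They arrive in the stated interval: for $r=1$ this follows from (I3), and for $r>1$ they precede the tail by exactly $\Lambda-2\ell_j$.

The intervals are at least $16\lambda_3$ apart. Hence all short clients are waiting when one begins, and no other client arrives during it. The count reaches $F+(2F+2)+1=m_0$ exactly when the tail arrives.

After the round with $r=p-1$, the tail next arrives at time $x_j+P-2\ell_j$. The leaders arrive $\Lambda-2\ell_j$ earlier. ∎

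Let $\sigma_i$ be the number of tests on coordinates $i,\dots,3$ that $y^k$ passes, including the added tests, with $\sigma_4=0$. Thus $\sigma_1=\sigma(y^k)$ for $k\ge1$, and $\sigma_1=4H$ for $k=0$. We always have $\sigma_i\le F$.

**Lemma 3 (Tests).** *The next seven rounds are $A_3,B_3,\dots,B_1,A_0$. Round $A_i$ occurs at time $x_i+P-\lambda_i$ and releases its residents and all probes and rungs of level $i$. Round $B_i$ occurs at time $P-0.7\lambda_i$. A probe of level $i$ participates in $B_i$ exactly when $y^k$ passes its test, and it always participates in $A_{i-1}$. After $A_0$, only $\sigma_1$ leaders are waiting.*

*Proof.* Tails, followers and residents of the rounds $C_i$ do not arrive before time $P-2\ell_0$. Neither do the rungs of level $i$, once released at $A_i$. None of these arrivals affects the seven rounds.

We show by downward induction on $i$ that, just before the leaders of $A_i$ arrive, the waiting clients are:

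- $\sigma_{i+1}$ leaders of $B_{i+1}$;
- the $g_{i+1}$ probes of level $i+1$;
- the $f_i$ probes and rungs of level at most $i$;
- the residents of $A_i$.

For $i=3$, this is Lemma 2. The total is $\sigma_{i+1}+u_i+F+1\le3F+2<m_0$. The $2F+2$ leaders therefore close round $A_i$ on arrival, and $\sigma_{i+1}+u_i$ of them remain. For $i=0$, this finishes the proof.

Let $i\ge1$. By (I1), the leaders of $B_i$ arrive

$$0.3\lambda_i-x_i=0.3\lambda_i-\ell_0+\ell_i-y_i^k$$

after round $A_i$. The $f_{i-1}$ clients of lower level have times at most $0.1\lambda_i+U$, so they are back by then. By Table 1, a probe of level $i$ arrives before these leaders if $y_i^k<c$, with them if $y_i^k=c$, and after them if $y_i^k>c$. By the choice of indices, it is processed before them exactly when its test is passed.

The number of clients ahead of the leaders of $B_i$ is thus

$$(\sigma_{i+1}+u_i)+f_{i-1}+(\sigma_i-\sigma_{i+1})=F+1+\sigma_i<m_0 .$$

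The leaders close round $B_i$, and $\sigma_i$ of them remain.

The leaders of $A_{i-1}$ arrive at least $0.6\lambda_i$ later. Probes of level $i$ have times at most $0.3\lambda_i$, so all of them are waiting by then, whether or not they took part in $B_i$. So are the clients of lower level. The residents of $A_{i-1}$ arrive in $[P-0.4\lambda_i,P-0.2\lambda_i]$, between the two rounds. This is the induction hypothesis for $i-1$. ∎

**Lemma 4 (Update).** *The next four rounds are $C_0,\dots,C_3$. Round $C_i$ occurs at time*

$$x_i'=x_i+P+\delta_i(\sigma_1)$$

*and releases its residents and the tails with $j=i$. Round $C_0$ also releases the remaining leaders. We have $x_i'-x_0'=\ell_0-\ell_i+y_i^{k+1}$. The number of rungs not used by these four rounds is $\sigma_1$, and they all arrive before time $x_3'+\Gamma$.*

*Proof.* Let *group $i$* consist of the residents of $C_i$, the tails with $j=i$, and the rungs of level $i$. Its $m_0-4H-1$ long members arrive first, at time $x_i+P-2\ell_i$. By Lemma 3, rung $s$ arrives at time $x_i+P+\delta_i(s)$. So the rungs with $s\ge H$ arrive together, followed by rungs $H-1,\dots,0$ one at a time.

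*Case $k\ge1$.* Group $i$ arrives during $[x_i+P-2\ell_i,\ x_i+P+U]$. These intervals are disjoint and ordered, because

$$x_{i+1}-x_i\ge9\ell_{i+1}-2Y>2\ell_{i+1}+U .$$

By (I4), followers arrive at or after time $x_3+\Gamma+P-U$, which is later than all four intervals.

Suppose that $\sigma_1<H$ clients wait before group $i$ arrives. This holds for $i=0$. When rung $s<H$ arrives, the cumulative count is

$$\sigma_1+(m_0-4H-1)+(4H-s+1)=m_0+\sigma_1-s .$$

Hence rung $\sigma_1$ closes the round, at time $x_i'$. The $\sigma_1$ later rungs then wait, and the argument repeats for the next group. Finally,

$$x_i'-x_0'=x_i-x_0+v_i(\sigma_1)=\ell_0-\ell_i+y_i^{k+1}.$$

*Case $k=0$.* Here all $x_i=0$ and $\sigma_1=4H$. The followers and the $4H$ rungs with $s<H$ arrive in $[P-U,P+U]$. The other $m_0-H$ members of group $i$ arrive during $[P-2\ell_i,\ P-\ell_i+Y]$. These four intervals are disjoint, ordered, and earlier than $P-U$.

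Suppose that $(4-i)H$ clients wait before group $i$ arrives. This holds for $i=0$. The long members bring the count to at most $m_0-1$. The simultaneous rungs bring it to $m_0+(3-i)H$. They close the round at time $P+y_i^1-\ell_i=x_i'$, and $(3-i)H$ of them remain, as required for the next group.

We obtain $x_i'-x_0'=\ell_0-\ell_i+y_i^1$. The unused rungs are the $4H$ rungs with $s<H$, and they arrive by time $P+U<x_3'+\Gamma$. ∎

From now on we count the sprinters again and use the threshold $m$. All sprinters are released at $C_3$ and return at time $x_3'+\Gamma$. Let $a$ be the sprinter with the largest index.

**Lemma 5 (Echo rounds).** *If $k=0$ or $y^k$ is not accepting, there is one echo round. It occurs at time $x_3'+\Gamma$, contains all followers, and does not contain $a$. Otherwise there are $\min(E+1,R)$ echo rounds, arranged as in (I4) with $x_3'$ in place of $x_3$, and the first $E$ of them contain $a$.*

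*Proof.* In the first case, the followers arrive strictly between $x_3'$ and $x_3'+\Gamma$. For $k=0$, this was shown in the proof of Lemma 4. For $k\ge1$ we have $E=1$, so they arrive at time

$$x_3'+\Gamma-\big(\delta_3(\sigma_1)-\delta_3(H-1)\big),$$

and the difference in parentheses lies in $(0,2U]$.

The followers and the unused rungs number at most $Rm_0+3H+1<m$, so they wait for the sprinters. Completing the round takes at most $m_0+H-1<Rm_0$ sprinters. The round therefore takes place, and it does not contain $a$.

In the second case $\sigma_1=H-1$, so $x_3'-x_3$ equals the computation time of the followers. A follower released at time $x_3+t\Gamma$ thus arrives at time $x_3'+t\Gamma$.

For $t=1,\dots,E$ in turn, all sprinters arrive at that same time and are processed before the followers. The round takes all sprinters and $\phi_t$ followers, together with the $H-1$ unused rungs when $t=1$.

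If $E=R$, no follower remains. If $E<R$, then $(R-E)m_0$ followers remain. This number is at least $m_0$ and less than $m$. They therefore wait, and are all taken in one more round when the sprinters return at time $x_3'+(E+1)\Gamma$. ∎

### B.4 Proof of Theorem 2

The last echo round occurs by time $x_3'+R\Gamma\le P+\ell_0+U+R\Gamma<P+\lambda_0/2$, as announced in Section B.2. After it, no long client is waiting.

Lemma 4 gives (I1) and (I2) for frame $k+1$, with the times $x_i'$. Lemma 5 gives (I4), since accepting points are fixed. For (I3), note that $x_0'\in[P-2\ell_0,P+U]$. The residents of $A_i$ were released at time $x_i+P-\lambda_i\in[x_0'-2\lambda_i,x_0']$, and all leaders were released in rounds $A_3$ to $C_0$. This completes the induction.

We can now check the five claims.

(a) Short clients and relays participate in relay rounds. Each resident and each follower participates exactly once per frame. We take any resident as $b$.

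(b) A probe of level $3$ participates in the $51$ relay rounds, in $A_3$ and in $A_2$. It also participates in $B_3$ exactly when its test is passed, and in no other round of the frame.

(c) Client $a$ participates in all $62$ rounds up to $C_3$. If the program does not accept, each frame has one echo round, which does not contain $a$. If it accepts, $E$ grows to $R$. From then on, $a$ participates in $R$ echo rounds per frame.

(d) The participants of every round of frame $k\ge1$ are determined by $y^k$, $E$ and the fixed order of the indices. If $y^k$ is eventually constant, so is $E$.

(e) This is read from Table 1. Each prime $p$ divides $P$ and $\ell_j$, and $10$ divides $\lambda_i$, so the only possibly non-integer terms are $-c$, $v_i(s)$ and $y_i^1$. ∎
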